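\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dfR}{\mathrm{df}_{\rm R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Monotonicity of Predictive Model Degrees of Freedom\\ with Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyond the interpolation threshold, adding variables can make a least squares model less complex. Luan, Lee and Zhu proved this for their predictive model degrees of freedom when the features are isotropic, and observed it numerically for correlated features. We determine how far the isotropy assumption can be relaxed. We first identify all covariance matrices for which the decrease holds on every design. For Gaussian features with condition number at most $2$, we then show that each added variable strictly lowers the expected degrees of freedom, once it is finite, at every sample size. For each larger condition number, we find the sharp factor by which the model must grow to guarantee a decrease. Finally, the entire sample curve decreases with high probability if the condition number is below $2$, or below $2+\sqrt3$ for standardized features, and neither constant can be raised. The same conclusion holds for uniformly random correlation matrices.
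\end{abstract}

\section{Introduction}

Models that interpolate their training data often predict better as they grow. In linear regression with $n$ observations and $p>n$ variables, this second descent of the risk \citep{belkin} is usually explained by implicit regularization: the minimum-norm solution spreads the noise over more coefficients, and its variance falls. The classical degrees of freedom equals $n$ for every interpolating model and cannot record this effect. \citet{luan} introduced the predictive model degrees of freedom $\dfR$, which can. Related complexity measures were developed by \citet{curth} and \citet{patil}.

The account of double descent in \citet{luan} rests on a monotonicity property. Along nested subsets of variables, $\dfR$ increases up to $p=n$ and decreases afterwards. They proved the first half for every positive definite covariance matrix $\Sigma$. The second half, their Theorem 4.4, requires $\Sigma=\sigma^2I$. For correlated features they reported a simulation with random correlation matrices, in which $98.39\%$ of the steps did not increase $\dfR$.

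Other work has approached the question from both sides. \citet{spiess} showed that the total variance of the estimated coefficients falls on every design, which again amounts to an isotropic test point. The limiting prediction variance is known for general $\Sigma$ \citep{hastie}, and it decreases with the model size for random features and random projections \citep{tripuraneni,bach}. On the negative side, \citet{chen} produced any prescribed pattern of ascents and descents by choosing the distribution of each new variable. Additional peaks also arise from widely separated eigenvalues \citep{richards} and from degenerate covariance structures \citep{huang}. To our knowledge, none of these results says how much correlation can be tolerated when variables are added in an arbitrary order.

In this work, we answer that question in terms of the condition number $\kappa$ of $\Sigma$. For Gaussian features and nested models of sizes $n+2\le p_1<p_2$, we prove that the larger model has strictly smaller expected $\dfR$ whenever
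\begin{equation}\label{eq:R}
p_2-n-1\ \ge\ R(\kappa)\,(p_1-n-1),\qquad
R(\kappa)=\begin{cases}1,&1\le\kappa\le2,\\ 2-2/\kappa,&2\le\kappa\le3,\\ (\kappa+1)^2/(4\kappa),&\kappa\ge3.\end{cases}
\end{equation}
The statement involves no approximation, and the factor $R(\kappa)$ is the best possible for every $n$ and $\kappa$. In particular, the expected curve decreases at every step when $\kappa\le2$.

We also study the curve computed from a single sample. Monotonicity on every design turns out to force the covariance of the smaller model to be isotropic, so a probabilistic statement is needed for correlated features. We derive an explicit function of $\Sigma$ that predicts the sign of each step. It shows that all steps from $p=n$ to $p=d$ are descents with probability at least $1-C(n^{-3/2}+de^{-cn})$ in three settings: $\kappa<2$, standardized features with $\kappa<2+\sqrt3$, and uniformly random correlation matrices. The two thresholds are sharp. The third setting gives a rigorous counterpart of the simulation in \citet{luan}. These results do not follow from limiting risk formulas, since in the proportional regime one step changes the variance by only $O(1/n)$.

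Section \ref{sec:review} fixes the notation. Section \ref{sec:finite} contains the results that hold at every sample size, Section \ref{sec:path} treats the sample curve, and Section \ref{sec:discussion} discusses what remains open. Longer proofs and the calculations for the examples are collected in the appendix.

\section{Predictive Model Degrees of Freedom in Subset Regression}\label{sec:review}

Let $X=(x_1,\ldots,x_n)^\T\in\R^{n\times d}$ be the design matrix and $x_*$ a test point. We use the following assumptions.
\begin{enumerate}
\item[A1.] $\E(x_*)=0$, and $\mathrm{Var}(x_*)=\Sigma$ is positive definite.
\item[A2.] $x_*,x_1,\ldots,x_n$ are i.i.d.\ from $\mathcal N(0,\Sigma)$.
\end{enumerate}
Section \ref{sec:every} needs only A1. Everywhere else we assume both, unless stated otherwise.

For $\cS\subseteq\{1,\ldots,d\}$, let $X_\cS$ and $\Sigma_\cS$ be the corresponding submatrices. Suppose that $|\cS|\ge n$ and that $X_\cS$ has full row rank. The minimum-norm least squares estimator is $X_\cS^+y$, where $X_\cS^+=X_\cS^\T(X_\cS X_\cS^\T)^{-1}$. Its predictive model degrees of freedom \citep[Section 4]{luan} is
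\begin{equation}\label{eq:df}
\dfR(\cS)=\frac n2+\frac n2V(\cS),\qquad V(\cS)=\tr\big[(X_\cS^+)^\T\Sigma_\cS X_\cS^+\big].
\end{equation}
If the errors are i.i.d.\ with variance $\sigma_\varepsilon^2$, then $\sigma_\varepsilon^2V(\cS)$ is the variance term of the out-of-sample prediction error. All results below therefore apply to that term. The intrinsic random-X degrees of freedom of \citet{patil} is, for these models, a strictly increasing function of $\E[\dfR(\cS)]$, so the comparisons of expectations apply to it as well.

We write $\cond(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$ and $K(\kappa)=(\kappa+1)^2/(4\kappa)$. The \emph{compression} of a symmetric matrix $A$ to a subspace with orthonormal basis $U$ is $U^\T AU$. Under A2, multiplying $\Sigma$ by a positive constant does not change the joint law of the quantities \eqref{eq:df}.

\section{Monotonicity in Finite Samples}\label{sec:finite}

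Throughout this section, $\cS_1\subsetneq\cS_2$ have sizes $p_1<p_2$, and the variables of $\cS_1$ are listed first.

\subsection{Arbitrary Designs}\label{sec:every}

We begin with the exact scope of the deterministic inequality of \citet{luan}.

\begin{theorem}\label{thm:every}
Let $2\le n\le p_1$. The inequality $\dfR(\cS_2)\le\dfR(\cS_1)$ holds for every design with $\mathrm{rank}(X_{\cS_1})=n$ if and only if
$$
\Sigma_{\cS_2}=\begin{pmatrix}\sigma^2I_{p_1}&0\\0&\Gamma\end{pmatrix}\quad\text{for some $\sigma^2>0$ and $\Gamma\preceq2\sigma^2I$.}
$$
In that case the inequality is strict unless all added columns are zero.
\end{theorem}

The choice $\Gamma=\sigma^2I$ recovers their Theorem 4.4. The necessity part shows that a single nonzero correlation involving a variable of the smaller model is enough to produce an ascent on some design. We therefore turn to random designs.

\subsection{Gaussian Covariates}

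Two lemmas lead to the main theorem. The first reduces the problem to a single observation. For a positive definite matrix $A$ of order at least $3$, define
\begin{equation}\label{eq:f}
f(A)=\E\,\frac{z^\T A^2z}{(z^\T Az)^2},\qquad z\sim\mathcal N(0,I).
\end{equation}

\begin{lemma}\label{lem:loo}
Let $|\cS|=p\ge n+2$. Let $\cL_\cS$ be the space of vectors in $\R^d$ that are supported on $\cS$ and orthogonal to $x_2,\ldots,x_n$, and let $A_\cS$ be the compression of $\Sigma$ to $\cL_\cS$. Then $\dim\cL_\cS=p-n+1$ almost surely, and $\E[V(\cS)]=n\,\E[f(A_\cS)]$.
\end{lemma}

\begin{proof}
Almost surely $X_\cS$ has full row rank, which gives the dimension. Let $U$ be an orthonormal basis of $\cL_\cS$ and put $v=U^\T x_1$. The first column of $X_\cS^+$, padded with zeros, is the shortest $b\in\cL_\cS$ with $x_1^\T b=1$. It equals $Uv/\|v\|^2$, so its contribution to $V(\cS)$ is $v^\T A_\cS v/\|v\|^4$. Given the other rows, $v\sim\mathcal N(0,A_\cS)$, and the contribution has mean $f(A_\cS)$. The $n$ columns contribute equally by exchangeability.
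\end{proof}

This description of the columns of a pseudoinverse is the one behind the negative second moment identity of \citet{tao}. Its use here is that $\cL_{\cS_1}\subset\cL_{\cS_2}$, so the two models remain nested after the reduction. The next lemma compares nested compressions. It is proved in Appendix \ref{pf:compress}.

\begin{lemma}\label{lem:compress}
Let $A$ be positive definite of order $m$ with $\cond(A)\le\kappa$, and let $B$ be a compression of $A$ of order $k$, where $3\le k<m$. If $m-2\ge R(\kappa)(k-2)$, then $f(A)<f(B)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $n\ge1$, $p_1\ge n+2$ and $\cond(\Sigma_{\cS_2})\le\kappa$. If $p_2-n-1\ge R(\kappa)(p_1-n-1)$, with $R$ as in \eqref{eq:R}, then
\begin{equation}\label{eq:main}
\E[\dfR(\cS_2)]<\E[\dfR(\cS_1)].
\end{equation}
In particular, if $\cond(\Sigma)\le2$, then $\E(\dfR)$ is strictly decreasing on $n+2\le p\le d$ for every ordering of the variables.
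\end{theorem}

\begin{proof}
Since $A_{\cS_2}$ is a compression of $\Sigma_{\cS_2}$, its condition number is at most $\kappa$. Also, $A_{\cS_1}$ is a compression of $A_{\cS_2}$. Lemma \ref{lem:compress} with $m=p_2-n+1$ and $k=p_1-n+1$ gives $f(A_{\cS_2})<f(A_{\cS_1})$ almost surely. Both sides are bounded by \eqref{eq:sandwich} in the appendix, and Lemma \ref{lem:loo} completes the proof.
\end{proof}

The restriction $p_1\ge n+2$ is needed only for finiteness. For $p\in\{n,n+1\}$, the proof of Lemma \ref{lem:loo} and the Cauchy--Schwarz inequality give $\E[V(\cS)]\ge n\E(1/\chi^2_{p-n+1})=\infty$. The following example shows that the constants in the theorem cannot be improved.

\begin{example}[Sharpness of $2$ and of $R(\kappa)$]\label{ex:mean}
Fix any $n\ge1$ and $\kappa>2$.
\begin{enumerate}
\item[(a)] If $\Sigma_{\cS_2}=\diag(I_{p_1},\kappa)$, then \eqref{eq:main} is reversed for all large $p_1$.
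\item[(b)] Let $1<\rho<R(\kappa)$ and $p_2=\lceil\rho p_1\rceil$. For all large $p_1$, there is a diagonal $\Sigma_{\cS_2}$ with condition number $\kappa$ for which \eqref{eq:main} is reversed.
\end{enumerate}
See Appendix \ref{det:mean} for the calculations.
\end{example}

\begin{remark}[Elliptical covariates]
Suppose that $x_i=\xi_i\Sigma^{1/2}u_i$, where $u_i$ is uniform on the unit sphere and $\xi_i>0$ is independent of $u_i$, with $\E(\xi_i^2)=d$ and $\E(\xi_i^{-2})<\infty$. The $i$th column of $X_\cS^+$ is proportional to $1/\xi_i$ and does not depend on the other radii. Hence $\E[V(\cS)]$ is $(d-2)\E(\xi_1^{-2})$ times its Gaussian value for every $\cS$, and Theorem \ref{thm:main} holds without change.
\end{remark}

\section{Monotonicity Along a Variable Sequence}\label{sec:path}

We now ask whether the curve obtained from one sample decreases at every step. Let $\dfR(p)$ and $\Sigma_p$ refer to the first $p$ variables, and put
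$$
D_p=\dfR(p-1)-\dfR(p),\qquad n<p\le d.
$$
The steps close to $p=n$, where the design is ill conditioned, need a separate argument from the others.

\subsection{Near the Interpolation Threshold}

The first steps are likely to be descents for any fixed condition number.

\begin{lemma}\label{lem:near}
If $\cond(\Sigma_p)\le\kappa$ and $j=p-n$ satisfies $1\le j\le n/(128\kappa^4)$, then
$$
\prob(D_p\le0)\le\big(32\kappa^4j/n\big)^{(j+2)/2}.
$$
\end{lemma}

\subsection{Away from the Interpolation Threshold}

For larger $p$, the sign of $D_p$ depends on how the new variable is related to the old ones. Let $s>0$ be the unique solution of $\tr(I+s\Sigma_p)^{-1}=p-n$. This is the usual fixed point equation of ridgeless regression \citep{hastie}. Define
\begin{equation}\label{eq:J}
\begin{gathered}
W=(I+s\Sigma_p)^{-1},\qquad u_\ell=(\Sigma_p^\ell W^{\ell+1})_{pp}\quad(\ell=0,1,2),\qquad \theta=\frac{\tr(\Sigma_p^2W^3)}{\tr(\Sigma_pW^2)},\\
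J_p=1+\frac{2u_0}{u_1}\Big(\theta-\frac{u_2}{u_1}\Big).
\end{gathered}
\end{equation}
The index $J_p$ does not depend on the sample, and it is unchanged when $\Sigma$ is rescaled.

\begin{theorem}\label{thm:sign}
Let $\delta,\epsilon\in(0,1)$ and $\kappa\ge1$. Suppose that $\lambda_{\max}(\Sigma_p)\le\kappa$, that $\Sigma_{pp}\ge1$, and that at least $\max\{(1+\delta)n,\delta p\}$ eigenvalues of $\Sigma_p$ are no smaller than $1$. If $|J_p|\ge\epsilon$, then
$$
\prob(J_pD_p\le0)\le Cpe^{-cn},
$$
where $C,c>0$ depend only on $\delta$, $\epsilon$ and $\kappa$.
\end{theorem}

It remains to find out when $J_p$ is positive. We give two deterministic conditions and one for a random ensemble.

\begin{lemma}\label{lem:J}
Let $p>n$ and $\cond(\Sigma_p)\le\kappa$.
\begin{enumerate}
\item[(a)] If $(\kappa-1)(1-n/p)\le1-\epsilon$ for some $\epsilon\in(0,1)$, then $J_p\ge\epsilon/2$.
\item[(b)] If $\kappa<2+\sqrt3$ and $\Sigma_{pp}\le\tr(\Sigma_p)/p$, then $J_p$ is bounded below by a positive constant that depends only on $\kappa$.
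\end{enumerate}
\end{lemma}

If $\Sigma_pW^2$ and $\Sigma_p^2W^3$ have constant diagonals, as for a circulant $\Sigma_p$, then $u_2/u_1=\theta$ and $J_p=1$ whatever the spectrum is. A random correlation matrix has this property approximately.

\begin{lemma}\label{lem:random}
Let $\epsilon\in(0,1)$, $\delta\in(0,\epsilon/2]$, $d\ge(1+\epsilon)n$ and $d'=\lceil(n+d)/2\rceil$. Let $\Sigma$ be uniformly distributed on the $d\times d$ correlation matrices. With probability at least $1-Ce^{-cd}$,
$$
\lambda_{\max}(\Sigma)\le\kappa\,\lambda_{\min}(\Sigma_{d'})\qquad\text{and}\qquad J_p\ge\tfrac12\ \text{ for all }(1+\delta)n\le p\le d.
$$
Here $\kappa$ depends only on $\epsilon$, and $C,c>0$ depend only on $\epsilon$ and $\delta$.
\end{lemma}

\subsection{The Entire Overparameterized Regime}

Together, these results control all steps at once.

\begin{theorem}\label{thm:path}
Let $d>n$, $\epsilon\in(0,1)$ and $\kappa\ge1$. Assume one of the following.
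\begin{enumerate}
\item[(i)] $\cond(\Sigma)\le\kappa$ and $(\kappa-1)(1-n/d)\le1-\epsilon$. The second condition holds for all $d$ if $\kappa\le2-\epsilon$.
\item[(ii)] $\cond(\Sigma)\le\kappa<2+\sqrt3$ and $\Sigma_{11}\ge\cdots\ge\Sigma_{dd}$. The second condition holds for standardized features in any order.
\item[(iii)] $d\ge(1+\epsilon)n$, $\Sigma$ is a uniformly distributed correlation matrix, and A2 holds given $\Sigma$.
\end{enumerate}
Then, with $C,c>0$ depending only on $\epsilon$ and $\kappa$,
$$
\prob\big(\dfR(n)>\dfR(n+1)>\cdots>\dfR(d)\big)\ge1-C\big(n^{-3/2}+de^{-cn}\big).
$$
\end{theorem}

\begin{proof}
In cases (i) and (ii), rescale so that $\lambda_{\min}(\Sigma)=1$, and take $\delta=1/(128\kappa^4)$. By Lemma \ref{lem:near},
$$
\sum_{n<p\le(1+\delta)n}\prob(D_p\le0)\le\Big(\frac{32\kappa^4}{n}\Big)^{3/2}\sum_{j\ge1}j^{3/2}2^{1-j}\le Cn^{-3/2}.
$$
By Lemma \ref{lem:J} and Theorem \ref{thm:sign}, the probability that some later step has $D_p\le0$ is at most $\min(1,Cd^2e^{-cn})\le\sqrt C\,de^{-cn/2}$.

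In case (iii), take $\kappa$ from Lemma \ref{lem:random} and $\delta=\min\{\epsilon/2,1/(128\kappa^4)\}$. Condition on a matrix $\Sigma$ with the properties in that lemma, and rescale so that $\lambda_{\min}(\Sigma_{d'})=1$. Its diagonal entries are then at least $1$. Lemma \ref{lem:near} applies to $p\le(1+\delta)n$ because $(1+\delta)n\le d'$. For larger $p$, interlacing shows that $\Sigma_p$ has at least $\min(p,d')\ge\max\{(1+\delta)n,p/2\}$ eigenvalues no smaller than $1$. Theorem \ref{thm:sign} applies, and we conclude as before.
\end{proof}

The bound allows the number of variables to grow exponentially with $n$. The next example shows that both thresholds are sharp.

\begin{example}[Sharpness of $2$ and $2+\sqrt3$]\label{ex:path}
Consider the following matrices.
\begin{enumerate}
\item[(a)] For $\kappa>2$, let $\Sigma_p=\diag(I_{p-1},\kappa)$.
\item[(b)] For $\kappa>2+\sqrt3$, let $\Sigma_p$ be the correlation matrix in which the first $p-1$ variables have pairwise correlation $1/(p-2)$, and each has correlation $a/\sqrt{p-1}$ with the last. Take $a^2>1/2$ sufficiently close to $1/2$.
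\end{enumerate}
In both cases $\cond(\Sigma_p)\le\kappa$ for large $p$. If $p=\lceil\gamma n\rceil$ for a sufficiently large constant $\gamma$, then $\prob(\dfR(p)>\dfR(p-1))\to1$ as $n\to\infty$. See Appendix \ref{det:path}.
\end{example}

\section{Conclusion and Discussion}\label{sec:discussion}

The decrease of the predictive model degrees of freedom beyond the interpolation threshold extends to correlated Gaussian features, in expectation and with high probability, although not on every design. Among conditions on the condition number alone, the threshold is $2$. Standardizing the features raises the threshold for the sample curve to $2+\sqrt3$. Above these thresholds, the factor $R(\kappa)$ says how much the model must grow for its expected complexity to fall, and the index $J_p$ predicts the individual steps.

Some questions remain open. We have proved the threshold $2+\sqrt3$ only in the high probability sense, and we do not know whether it also holds in expectation at every sample size. The constants in Theorem \ref{thm:path} are not optimized, so the theorem gives no numerical guarantee at the sample size $n=20$ used by \citet{luan}. Finally, Lemma \ref{lem:near} relies on the Wishart distribution, and other designs with independent entries would need a different argument near $p=n$.

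\begin{thebibliography}{99}\small
\bibitem[Anderson(1955)]{anderson} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176.
\bibitem[Bach(2024)]{bach} Bach, F. (2024). High-dimensional analysis of double descent for linear regression with random projections. \emph{SIAM J. Math. Data Sci.}, 6:26--50.
\bibitem[Bartlett et al.(2020)]{bartlett} Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117:30063--30070.
\bibitem[Belkin et al.(2019)]{belkin} Belkin, M., Hsu, D., Ma, S., and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proc. Natl. Acad. Sci.}, 116:15849--15854.
\bibitem[Chen et al.(2021)]{chen} Chen, L., Min, Y., Belkin, M., and Karbasi, A. (2021). Multiple descent: Design your own generalization curve. \emph{NeurIPS}. arXiv:2008.01036.
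\bibitem[Curth et al.(2023)]{curth} Curth, A., Jeffares, A., and van der Schaar, M. (2023). A U-turn on double descent: Rethinking parameter counting in statistical learning. arXiv:2310.18988.
\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1. North-Holland.
\bibitem[Greville(1960)]{greville} Greville, T. N. E. (1960). Some applications of the pseudoinverse of a matrix. \emph{SIAM Review}, 2:15--22.
\bibitem[Hastie et al.(2022)]{hastie} Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50:949--986.
\bibitem[Huang et al.(2026)]{huang} Huang, K. H., Ye, H., Laha, S., and Austern, M. (2026). The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.
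\bibitem[Luan et al.(2021)]{luan} Luan, B., Lee, Y., and Zhu, Y. (2021). Predictive model degrees of freedom in linear regression. arXiv:2106.15682.
\bibitem[Muirhead(1982)]{muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Patil et al.(2024)]{patil} Patil, P., Du, J.-H., and Tibshirani, R. J. (2024). Revisiting optimism and model complexity in the wake of overparameterized machine learning. arXiv:2410.01259.
\bibitem[Richards et al.(2021)]{richards} Richards, D., Mourtada, J., and Rosasco, L. (2021). Asymptotics of ridge(less) regression under general source condition. \emph{AISTATS}. arXiv:2006.06386.
\bibitem[Spiess et al.(2023)]{spiess} Spiess, J., Imbens, G., and Venugopal, A. (2023). Double and single descent in causal inference with an application to high-dimensional synthetic control. arXiv:2305.00700.
\bibitem[Tao and Vu(2010)]{tao} Tao, T. and Vu, V. (2010). Random matrices: Universality of ESDs and the circular law. With an appendix by M. Krishnapur. \emph{Ann. Probab.}, 38:2023--2065.
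\bibitem[Tripuraneni et al.(2021)]{tripuraneni} Tripuraneni, N., Adlam, B., and Pennington, J. (2021). Covariate shift in high-dimensional random feature regression. arXiv:2111.08234.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\appendix
\section{Proofs}

We use the following standard facts. See \citet{ds} for F2, \citet{vershynin} for F3 and F4, and \citet{muirhead} for F5.
\begin{enumerate}
\item[F1.] (Kantorovich inequality.) If a random variable $Q$ takes values in $[a,b]$ with $a>0$, then $\E Q^2\le(a+b)\E Q-ab\le K(b/a)(\E Q)^2$.
\item[F2.] The singular values of an $n\times p$ standard Gaussian matrix with $n\le p$ lie in $[\sqrt p-\sqrt n-t,\sqrt p+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$.
\item[F3.] An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/L^2}$. A real Lipschitz function on any subset extends to the whole space with the same Lipschitz constant and the same bound on its absolute value.
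\item[F4.] (Hanson--Wright inequality.) For $z\sim\mathcal N(0,I_n)$, a fixed matrix $T$ and $\zeta\in(0,1)$, we have $\prob(|z^\T Tz-\tr T|>\zeta n\|T\|)\le2e^{-c\zeta^2n}$.
\item[F5.] If $S$ has the Wishart law $\mathcal W_n(p,I)$ with $p\ge n$, the inverse of the leading $\ell\times\ell$ block of $S^{-1}$ has law $\mathcal W_\ell(p-n+\ell,I)$. The correlation matrix formed from $S$ has density proportional to its determinant raised to the power $(p-n-1)/2$.
\end{enumerate}
The pseudoinverse updates below are forms of the formula of \citet{greville}.

\subsection{Proof of Theorem \ref{thm:every}}

\emph{Sufficiency.} Write $X_{\cS_2}=(X_1,X_0)$, $G_1=X_1X_1^\T$ and $G=G_1+X_0X_0^\T$. Then
\begin{align*}
V(\cS_2)&=\tr[G^{-1}(\sigma^2G_1+X_0\Gamma X_0^\T)G^{-1}]\le\sigma^2\tr[G^{-1}(2G-G_1)G^{-1}]\\
&=V(\cS_1)-\sigma^2\tr[(G_1^{-1}-G^{-1})G_1(G_1^{-1}-G^{-1})].
\end{align*}
The last trace is positive unless $X_0=0$.

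\emph{Necessity.} Let $\Sigma_{\cS_2}$ have diagonal blocks $\Sigma_{\cS_1}$ and $\Gamma$, and upper right block $\Delta$. Take $X_0=w\omega^\T$ with $\|\omega\|=1$. This has the same effect on $V$ as adding a single column $w$ with variance $\gamma=\omega^\T\Gamma\omega$ and covariance vector $c=\Delta\omega$. Put $a=X_1^+w$, $b=(X_1^\T X_1)^+a$ and $v=(-a^\T,1)^\T$. The null space of $(X_1,w)$ is the orthogonal sum of $\mathrm{null}(X_1)\times\{0\}$ and the span of $v$. Projecting a right inverse off this null space gives
$$
(X_1,w)^+=\begin{pmatrix}X_1^+\\0\end{pmatrix}+\frac{va^\T X_1^+}{\|v\|^2},
$$
and hence
\begin{equation}\label{eq:forward}
\|v\|^2[V(\cS_2)-V(\cS_1)]=2(c-\Sigma_{\cS_1}a)^\T b+a^\T b\,\frac{\gamma-2c^\T a+a^\T\Sigma_{\cS_1}a}{1+\|a\|^2}.
\end{equation}

Every pair with $a^\T b>0$ arises from some design. To see this, choose an $n$-dimensional subspace $\cL$ containing $a$ and $b$, and let $\Pi$ be the projection onto $\cL\cap a^\perp$. The matrix $M=\Pi+bb^\T/(a^\T b)$ is positive semidefinite with range $\cL$, and $Ma=b$. Choose $X_1$ with $X_1^\T X_1=M^+$, and put $w=X_1a$.

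Suppose that \eqref{eq:forward} is never positive. We may add to $b$ any vector orthogonal to $a$, so $c-\Sigma_{\cS_1}a\in\mathrm{span}(a)$ for all $a\ne0$. Shrinking $a$ to $0$ along each line shows that $c$ lies on every line, so $c=0$. Every vector is then an eigenvector of $\Sigma_{\cS_1}$, so $\Sigma_{\cS_1}=\sigma^2I$. Finally, take $b=a$, divide \eqref{eq:forward} by $\|a\|^2$ and let $a\to0$ to get $\gamma\le2\sigma^2$. Since $\omega$ was arbitrary, $\Delta=0$ and $\Gamma\preceq2\sigma^2I$. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:compress}}\label{pf:compress}

The function $f$ is scale invariant and depends only on eigenvalues, so we also write $f(\lambda)$ for a vector of eigenvalues $\lambda$. Since $R=1$ on $[1,2]$, we may assume that $\kappa\ge2$ and that the spectrum of $A$ lies in $[1,\kappa]$. Put $r=m-k$.

Separating the length of $z$ from its direction $u$ gives $f(A)=(m-2)^{-1}\E[u^\T A^2u/(u^\T Au)^2]$. By the Cauchy--Schwarz inequality and F1, the ratio lies in $[1,K(\kappa)]$. It is continuous and equals $1$ at an eigenvector. The same applies to $B$, so
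\begin{equation}\label{eq:sandwich}
\frac1{m-2}\le f(A)<\frac{K(\kappa)}{m-2},\qquad\frac1{k-2}\le f(B)<\frac{K(\kappa)}{k-2}.
\end{equation}
This proves the lemma if $\kappa\ge3$. It also does so if $\kappa\le3$ and $\kappa r\ge k$, because then $K(\kappa)\le1+1/\kappa\le1+r/k<(m-2)/(k-2)$. We are left with
\begin{equation}\label{eq:case}
2\le\kappa\le3,\qquad(\kappa-2)(k-2)\le\kappa r<k.
\end{equation}

For a positive vector $\lambda$, let $Q_\lambda=\sum_i\lambda_iz_i^2$, $T_\lambda=\sum_i\lambda_i$ and $\phi_\lambda(t)=\E e^{-tQ_\lambda/2}=\prod_i(1+t\lambda_i)^{-1/2}$. From $Q^{-2}=\frac14\int_0^\infty te^{-tQ/2}dt$,
$$
f(\lambda)=\frac14\int_0^\infty\sum_i\frac{t\lambda_i^2}{1+t\lambda_i}\,\phi_\lambda(t)\,dt=\frac14\int_0^\infty\Big(T_\lambda\phi_\lambda+2\frac{d\phi_\lambda}{dt}\Big)dt.
$$
Therefore
\begin{equation}\label{eq:g}
g(\lambda):=1+2f(\lambda)=\frac{T_\lambda}2\int_0^\infty\phi_\lambda(t)\,dt=T_\lambda\,\E(1/Q_\lambda).
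\end{equation}
Now let $\lambda_1\ge\cdots\ge\lambda_m$ and $\mu_1\ge\cdots\ge\mu_k$ be the eigenvalues of $A$ and $B$. They interlace: $\lambda_{i+r}\le\mu_i\le\lambda_i$. We show that $g(\lambda)/g(\mu)<1$ in four steps.

\emph{Step 1: making the two spectra overlap.} Let $\nu_i$ be the point of $[\lambda_{i+r},\lambda_i]$ nearest to a number $\tau$. By continuity, we can choose $\tau\in[1,\kappa]$ so that $T_\nu=T_\mu$. For $t>0$, the function $x\mapsto\log(1+tx)-tx/(1+t\tau)$ is concave with its maximum at $\tau$. Its value at $\nu_i$ is thus at least its value at $\mu_i$. Summing over $i$ gives $\phi_\nu\le\phi_\mu$, so $g(\nu)\le g(\mu)$.

For $r<j\le k$, we have $\nu_{j-r}=\lambda_j$ if $\lambda_j>\tau$, and $\nu_j=\lambda_j$ otherwise. These positions are distinct, because the indices with $\lambda_j>\tau$ come first. Hence both $\lambda$ and $\nu$ contain the $k-r$ entries $\lambda_{r+1},\ldots,\lambda_k$.

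\emph{Step 2: averaging the common entries.} Replace these entries by their mean $\bar\lambda$ in both vectors, and call the results $\lambda'$ and $\nu'$. The sums are unchanged, and so is the ratio $\psi=\phi_\lambda/\phi_\nu=\phi_{\lambda'}/\phi_{\nu'}$. The function $\psi$ is nonincreasing in $t$, since $\nu_i\le\lambda_i$ for $i\le k$. The function $\phi_\nu/\phi_{\nu'}$ is nondecreasing, since by concavity
$$
2\frac d{dt}\log\frac{\phi_\nu}{\phi_{\nu'}}=\frac{(k-r)\bar\lambda}{1+t\bar\lambda}-\sum_{j=r+1}^k\frac{\lambda_j}{1+t\lambda_j}\ge0.
$$
These two bounded functions therefore have nonpositive covariance under the probability density proportional to $\phi_{\nu'}$. That is, $\int\psi\phi_\nu/\int\phi_\nu\le\int\psi\phi_{\nu'}/\int\phi_{\nu'}$. By \eqref{eq:g} and the lower bound in \eqref{eq:sandwich},
\begin{equation}\label{eq:chain}
\frac{g(\lambda)}{g(\mu)}\le\frac{g(\lambda)}{g(\nu)}\le\frac{g(\lambda')}{g(\nu')}\le\frac{1+2f(\lambda')}{1+2/(k-2)}.
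\end{equation}

\emph{Step 3: reduction to two eigenvalues.} Let $v_j\in\R^m$ have its first $j$ entries equal to $\kappa$ and the others equal to $1$. Set $\lambda'_0=\kappa$ and $\lambda'_{m+1}=1$. As $\lambda'$ is nonincreasing, it is the convex combination
$$
\lambda'=\sum_{j=0}^m\frac{\lambda_j'-\lambda'_{j+1}}{\kappa-1}\,v_j,
$$
in which the weights vanish for $r<j<k$. Thus $\lambda'/T_{\lambda'}$ is a convex combination of the vectors $v_j/T_{v_j}$ with $j\le r$ or $j\ge k$. By the last expression in \eqref{eq:g}, $g$ is convex on the set of positive vectors with sum $1$. Hence $f(\lambda')\le\max f(v_j)$ over these $j$. In view of \eqref{eq:chain}, it remains to show that each such $f(v_j)$ is less than $1/(k-2)$.

\emph{Step 4: the extreme cases.} If $j\ge k$, then $f(v_j)\le\E(\kappa/Q_{v_j})<\E(1/\sum_{i\le k}z_i^2)=1/(k-2)$.

If $j\le r$, let $Y=Q_{v_j}/\|z\|^2$. Since $x^2=(\kappa+1)x-\kappa$ for $x\in\{1,\kappa\}$,
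$$
f(v_j)=\frac{\E h(Y)}{m-2},\qquad h(y)=\frac{\kappa+1}y-\frac\kappa{y^2}=1+\frac{(y-1)(\kappa-y)}{y^2}.
$$
The function $h$ attains its maximum on $(0,\infty)$ at $y_*=2\kappa/(\kappa+1)$, and it is increasing and concave on $(0,y_*]$. So $h(\min(y,y_*))$ is a nondecreasing concave majorant of $h$. Moreover, $\E Y\le(k+\kappa r)/m<y_*$ because $\kappa r<k$. Jensen's inequality gives
$$
(m-2)f(v_j)\le h\Big(\frac{k+\kappa r}m\Big)=1+\frac{(\kappa-1)^2rk}{(k+\kappa r)^2}.
$$
By \eqref{eq:case}, $k+\kappa r\ge(\kappa-1)(k-1)+3-\kappa\ge(\kappa-1)(k-1)$. Consequently,
$$
(m-2)f(v_j)\le1+\frac{rk}{(k-1)^2}<1+\frac r{k-2}=\frac{m-2}{k-2},
$$
as required. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:near}}

In this subsection and the next two, $X$ and $\Sigma$ refer to the first $p$ variables, and $e$ is the unit vector of the $p$th variable. Let
$$
P=X^+X,\qquad N=I-P,\qquad M=X^+(X^+)^\T,\qquad t=e^\T Ne.
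$$
Almost surely $0<t<1$. The matrix $(I-Nee^\T/t)X^+$ is a right inverse of $X$ whose columns are orthogonal to $e$ and to $\mathrm{null}(X)\cap e^\perp$. It is therefore the pseudoinverse of the first $p-1$ columns, padded with a zero row. Substitution in \eqref{eq:df} gives
\begin{equation}\label{eq:backward}
\frac{2t^2}nD_p=(e^\T Me)(e^\T N\Sigma Ne)-2t\,e^\T M\Sigma Ne.
\end{equation}
Scale the spectrum of $\Sigma$ into $[1,\kappa]$. Then $e^\T N\Sigma Ne\ge t$, so $D_p\le0$ implies
\begin{equation}\label{eq:half}
e^\T M\Sigma Ne\,/\,e^\T Me\ge1/2.
\end{equation}

Let $U$ be an orthonormal basis of the row space of $X$, chosen as a measurable function of $P$. Put $S=U^\T X^\T XU$ and $\Psi=U^\T\Sigma^{-1}U$, so that $M=US^{-1}U^\T$. When $\Sigma=I$, rotation invariance shows that $S\sim\mathcal W_n(p,I)$ independently of $P$. Relative to this case, the law of $X$ has density proportional to $\exp\{-\frac12\tr[(\Psi-I)S]\}$. Hence in general $S_0=\Psi^{1/2}S\Psi^{1/2}$ has law $\mathcal W_n(p,I)$ given $P$.

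Let $\alpha=\Psi^{1/2}U^\T e$ and $\beta=\Psi^{1/2}U^\T\Sigma Ne$. These vectors are functions of $P$, with $\|\alpha\|^2\ge(1-t)/\kappa$ and $\|\beta\|^2\le\kappa^2t$. Rotate the coordinates so that $\alpha$ points along the first axis and $\beta$ lies in the span of the first two. The ratio in \eqref{eq:half} is then
$$
\frac{\alpha^\T S_0^{-1}\beta}{\alpha^\T S_0^{-1}\alpha}=\frac{\beta_1+\beta_2\tau}{\|\alpha\|},\qquad\tau=\frac{(S_0^{-1})_{12}}{(S_0^{-1})_{11}}.
$$
By the Cauchy--Schwarz inequality, \eqref{eq:half} implies $(1+\tau^2)^{-1}\le4\kappa^3t/(1-t)$. By F5, given $P$, the variable $\tau^2$ is distributed as a ratio $\chi_1^2/\chi^2_{j+2}$ of independent variables. So $(1+\tau^2)^{-1}\sim\mathrm{Beta}(\nu,1/2)$ with $\nu=(j+2)/2$. This law is stochastically larger than $\mathrm{Beta}(\nu,1)$, whose distribution function is $x^\nu$. Therefore
\begin{equation}\label{eq:tail}
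\prob(D_p\le0)\le(4\kappa^3)^\nu\,\E\Big(\frac t{1-t}\Big)^\nu.
\end{equation}

Write $X=(X_1,w)$ with $X_1=Z_1\Sigma_{p-1}^{1/2}$. By the Sherman--Morrison formula,
$$
(1-t)/t=w^\T(X_1X_1^\T)^{-1}w\ge\kappa^{-1}w^\T(Z_1Z_1^\T)^{-1}w.
$$
Given $Z_1$, the vector $w$ is normal with covariance $\sigma^2I_n$, where $\sigma^2=1/(\Sigma^{-1})_{pp}\ge1$. Centering a Gaussian law can only increase the probability of a symmetric convex set \citep{anderson}. The last quadratic form is thus stochastically at least as large as it is for an independent standard normal $w$. In that case F5 shows that it is distributed as a ratio $\chi^2_n/\chi^2_j$ of independent variables.

Finally, the bounds $\log(x-1)\le(\log\Gamma)'(x)\le\log x$ give
$$
\E(\chi_j^2)^\nu\le(j+2\nu)^\nu\le(4j)^\nu,\qquad\E(\chi^2_n)^{-\nu}\le(n-j-4)^{-\nu}\le(2/n)^\nu,
$$
where we used $n\ge128j$. Inserting these in \eqref{eq:tail} proves the lemma. \hfill\qedsymbol

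\subsection{Proof of Theorem \ref{thm:sign}}

We evaluate \eqref{eq:backward} in the eigenbasis of $\Sigma$. Thus $\Sigma=\diag(\lambda_1,\ldots,\lambda_p)$, and $e=(e_1,\ldots,e_p)^\T$ is a fixed unit vector with $e^\T\Sigma e\ge1$. With $Z$ standard Gaussian, put
$$
Y=X/\sqrt p=Z\Sigma^{1/2}/\sqrt p,\qquad F=YY^\T,\qquad H=Y\Sigma Y^\T,\qquad\eta=n/p.
$$
Fix an accuracy $\zeta\in(0,1)$. The constants $c_0,C_0$ and those implied by $O(\cdot)$ depend only on $\delta$ and $\kappa$. The constants $c,C$ may also depend on $\zeta$. We may assume that $n$ is large, by enlarging $C$.

\emph{Step 1: conditioning of $F$.} Let $y_j$ be the $j$th column of $Y$, and let $F_j=F-y_jy_j^\T$ and $H_j=H-\lambda_jy_jy_j^\T$. After any one column is deleted, at least $\max\{(1+\delta/2)n,\delta p/2\}$ columns with $\lambda_i\ge1$ remain. By F2, each of the events
$$
\Omega=\{c_0I\preceq F\preceq C_0I\},\qquad\Omega_j=\{c_0I\preceq F_j\preceq C_0I\}
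$$
fails with probability at most $Ce^{-cn}$. Note also that $H\preceq\kappa F$ and $H_j\preceq\kappa F_j$.

\emph{Step 2: only diagonal entries matter.} Let $A$ be one of $P$, $pM$, $\Sigma-N\Sigma N$ and $pM\Sigma N$. We claim that, with probability at least $1-Cpe^{-cn}$,
\begin{equation}\label{eq:diag}
e^\T Ae=\sum_je_j^2A_{jj}+O(\zeta\eta).
\end{equation}
Define $T_1=F^{-1}$, $T_2=F^{-2}$, $T_3=F^{-1}HF^{-1}$ and $T_4=F^{-2}HF^{-1}$. For a fixed unit vector $v$, put $a=Yv$ and $b=Y\Sigma v$. In the four cases, $\Phi=v^\T Av$ equals
$$
a^\T T_1a,\qquad a^\T T_2a,\qquad 2a^\T T_1b-a^\T T_3a,\qquad a^\T T_2b-a^\T T_4a.
$$
On $\Omega$, each $T_\ell$ has operator norm $O(1)$ and is $O(1)$-Lipschitz in $Y$ for that norm. This follows from $F^{-1}-\tilde F^{-1}=F^{-1}(\tilde F-F)\tilde F^{-1}$, which applies to any two points of $\Omega$.

The variables $\|a\|^2$ and $\|b\|^2$ are bounded multiples of variables distributed as $\chi_n^2/p$. So the event $\Omega'=\Omega\cap\{\|a\|^2+\|b\|^2\le4\kappa^2\eta\}$ fails with probability at most $Ce^{-cn}$. On $\Omega'$, the function $\Phi$ is $O(\eta)$ in size and $O(\sqrt{\eta/p})$-Lipschitz in $Z$ for the Frobenius norm. Extend it from $\Omega'$ to a function $\tilde\Phi$ with the same bounds. Since $\eta p=n$, F3 gives
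$$
\prob(|\tilde\Phi-\E\tilde\Phi|>\zeta\eta)\le2e^{-cn}.
$$
On $\Omega$ we have $\Phi=O(\|a\|^2+\|b\|^2)$, so $\Phi1_\Omega$ has $L^2$ norm $O(\eta)$. It agrees with $\tilde\Phi$ on $\Omega'$. The Cauchy--Schwarz inequality then gives $|\E\tilde\Phi-\E(\Phi1_\Omega)|\le C\eta e^{-cn}\le\zeta\eta$. With $\bar A=\E(A1_\Omega)$, we have shown that
$$
\prob\big(|v^\T(A-\bar A)v|>2\zeta\eta\big)\le Ce^{-cn}.
$$
Changing the sign of a column of $Y$ preserves the law of $Y$ and the event $\Omega$, and it changes the sign of the corresponding off-diagonal entries of $A$. Hence $\bar A$ is diagonal. Applying the last bound to $e$ and to the $p$ coordinate vectors proves \eqref{eq:diag}.

\emph{Step 3: the diagonal entries.} We leave out one column, as in \citet{bartlett}. Let $T_{\ell,j}$ be $T_\ell$ computed from $F_j$ and $H_j$. For fixed $j$, put $a_\ell=y_j^\T T_{\ell,j}y_j$ and $\omega=1/(1+a_1)$. The Sherman--Morrison formula gives
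$$
F^{-1}y_j=\omega F_j^{-1}y_j,\qquad F^{-2}y_j=\omega(F_j^{-2}y_j-\omega a_2F_j^{-1}y_j).
$$
The $j$th column of $N$ has entries $N_{jj}=\omega$ and $N_{ij}=-\omega y_i^\T F_j^{-1}y_j$ for $i\ne j$. Its image under $Y\Sigma$ is $\omega(\lambda_jy_j-H_jF_j^{-1}y_j)$. Hence
$$
pM_{jj}=\omega^2a_2,\qquad(N\Sigma N)_{jj}=\omega^2(\lambda_j+a_3),\qquad p(M\Sigma N)_{jj}=\omega^3a_2(\lambda_j+a_3)-\omega^2a_4.
$$

Let $s_\ell=\tr(T_\ell)/p$. On $\Omega$, these numbers are nonnegative and $O(\eta)$, and $s_2\ge\eta/C_0^2$. On $\Omega\cap\Omega_j$, the matrix $T_\ell-T_{\ell,j}$ has bounded rank and norm $O(1)$, so its trace is $O(1)$. Apply F4 conditionally on the other columns, which determine $\Omega_j$. With probability at least $1-Cpe^{-cn}$, we get $a_\ell=\lambda_js_\ell+O(\zeta\eta)$ for all $j$ and $\ell$. Writing $w_j=1/(1+s_1\lambda_j)$, we obtain, up to errors $O(\zeta\eta)$,
\begin{equation}\label{eq:entries}
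\begin{gathered}
N_{jj}=w_j,\qquad pM_{jj}=s_2\lambda_jw_j^2,\qquad(N\Sigma N)_{jj}=(1+s_3)\lambda_jw_j^2,\\
p(M\Sigma N)_{jj}=s_2(1+s_3)\lambda_j^2w_j^3-s_4\lambda_jw_j^2.
\end{gathered}
\end{equation}

\emph{Step 4: two trace identities.} The equation for $s$ reads $\sum_js\lambda_j/(1+s\lambda_j)=n$, so $s\le1/\delta$. On any bounded interval of $[0,\infty)$, the derivative of $x\mapsto p^{-1}\sum_j(1+x\lambda_j)^{-1}$ is bounded away from zero, because at least $\delta p$ eigenvalues lie in $[1,\kappa]$. Averaging \eqref{eq:entries} over $j$ and using $\tr N=p-n$ therefore gives $s_1=s+O(\zeta\eta)$. So \eqref{eq:entries} also holds with $w_j=1/(1+s\lambda_j)$.

Next, $NM=0$ implies $\tr(M\Sigma N)=0$. As $p^{-1}\sum_j\lambda_jw_j^2$ is bounded below, averaging the last relation in \eqref{eq:entries} gives $s_4=s_2(1+s_3)\theta+O(\zeta\eta)$.

Inserting \eqref{eq:diag} and \eqref{eq:entries} in \eqref{eq:backward}, we find
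$$
\frac{2pt^2}nD_p=s_2(1+s_3)\big[u_1^2-2u_0(u_2-\theta u_1)\big]+O(\zeta\eta)=s_2(1+s_3)u_1^2J_p+O(\zeta\eta).
$$
Here $s_2(1+s_3)\ge\eta/C_0^2$ and $u_1\ge(1+\kappa/\delta)^{-2}$. If $\zeta$ is small enough in terms of $\delta$, $\epsilon$ and $\kappa$, the right side has the sign of $J_p$. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:J}}

Scale the spectrum into $[1,\kappa]$ and work in the eigenbasis. Let $w_j=1/(1+s\lambda_j)$, $q(\lambda)=\lambda/(1+s\lambda)$ and
$$
b=\frac{q(\kappa)}{q(1)}=1+\frac{\kappa-1}{1+s\kappa}\in[1,\kappa].
$$
The numbers $x=u_1/u_0$ and $y=u_2/u_0$ are the first two moments of $q(\lambda_j)$ under weights proportional to $e_j^2w_j$. The number $\theta$ is its mean under weights proportional to $\lambda_jw_j^2$. In this notation, $J_p=1+2\theta/x-2y/x^2$.

(a) By F1 and $\theta\ge q(1)$,
$$
x^2J_p\ge x^2-2q(\kappa)x+2q(1)q(\kappa)\ge q(\kappa)^2(2/b-1).
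$$
Since $x\le q(\kappa)$, this gives
\begin{equation}\label{eq:first}
J_p\ge2/b-1\qquad\text{whenever }b\le2.
\end{equation}
The equation for $s$ implies $1/(1+s\kappa)\le1-n/p$. Thus $b\le2-\epsilon$, and (a) follows.

(b) We may assume $\kappa\ge2$. By F1, $y\le K(b)x^2$, so
\begin{equation}\label{eq:second}
J_p\ge2\theta/x-(b+1/b)/2.
\end{equation}
For $a\in[0,2]$, let $m_a=\sum_j\lambda_jw_j^a/\sum_jw_j^a$. The function $q$ is increasing and concave, and $w_j$ decreases with $\lambda_j$. Hence
$$
x\le\sum_je_j^2q(\lambda_j)\le q(e^\T\Sigma e)\le q(m_0),
$$
where the last inequality is the assumption on the variance of the new variable. On the other hand, $q(\lambda)=1/(\lambda^{-1}+s)$ is convex in $\lambda^{-1}$, and $\lambda_j^{-1}$ has mean $1/m_2$ under the weights defining $\theta$. Hence $\theta\ge q(m_2)$.

To compare $m_2$ with $m_0$, note that $\frac d{da}\log m_a$ is the covariance of $\lambda_j/m_a$ and $\log w_j$ under weights proportional to $w_j^a$. Since $\kappa+1/\kappa<4$, F1 shows that the first variable has standard deviation at most $\sqrt{K(\kappa)-1}<1/\sqrt2<3/4$. The second takes values in an interval of length $\log(\kappa/b)$, so its standard deviation is at most $\frac12\log(\kappa/b)$. Integration gives $m_2\ge(b/\kappa)^{3/4}m_0$. Concavity of $q$ and $q(0)=0$ now yield $\theta/x\ge(b/\kappa)^{3/4}$. By \eqref{eq:second},
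$$
J_p\ge\Lambda(b):=2(b/\kappa)^{3/4}-(b+1/b)/2.
$$

We have $\Lambda(b)>0$ if and only if $(b+1/b)(\kappa/b)^{3/4}<4$. The left side is convex in $\log b$. At $b=\kappa$ it equals $\kappa+1/\kappa<4$. At $b=2$ it equals $\frac52(\kappa/2)^{3/4}$, which is less than $4$ because $(\kappa/2)^3<1.87^3<1.6^4$. So $\Lambda$ is positive on $[2,\kappa]$. By continuity, $\Lambda\ge c$ on $[2-c,\kappa]$ for some $c=c(\kappa)>0$. For $b\le2-c$, use \eqref{eq:first}. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:random}}

By F5, we can write $\Sigma=B^\T B$, where $B$ is obtained by normalizing the columns of a $(d+1)\times d$ standard Gaussian matrix $Z$. Let $\mathcal E$ be the event that $\|Z\|\le4\sqrt d$ and every column of $Z$ has norm at least $\sqrt d/2$. By F2, it fails with probability at most $Ce^{-cd}$, and on it $\lambda_{\max}(\Sigma)\le64$. Since $d'\le(1-\epsilon/4)d+1$, F2 also gives $\lambda_{\min}(\Sigma_{d'})\ge c_1$ for some $c_1=c_1(\epsilon)>0$, outside an event of probability $Ce^{-cd}$. This proves the first claim.

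On these events, every $\Sigma_p$ with $p\ge(1+\delta)n$ has at least $(1+\delta)n$ eigenvalues no smaller than $c_1$. The corresponding $s$ thus lies in $\mathcal I=[0,1/(c_1\delta)]$.

For $x\in\mathcal I$ and $\ell\in\{1,2\}$, consider the matrix $\Sigma_p^\ell(I+x\Sigma_p)^{-\ell-1}$. On $\mathcal E$, column normalization is $(4/\sqrt d)$-Lipschitz for the Frobenius norm, and $\|B\|\le8$. By the resolvent identity, each diagonal entry of this matrix is therefore $O(d^{-1/2})$-Lipschitz in $Z$ and $O(1)$-Lipschitz in $x$. Fix $\zeta>0$. By F3, the first diagonal entry is within $\zeta$ of a nonrandom number with probability at least $1-Ce^{-cd}$. All $p$ diagonal entries have the same law by exchangeability, so the same number serves for each of them.

Take a union bound over the entries, over $p$ and $\ell$, and over a grid of mesh $\zeta$ in $\mathcal I$. With probability at least $1-Cd^2e^{-cd}$, every diagonal entry is within $O(\zeta)$ of the average diagonal entry, simultaneously for all $p$, $\ell$ and $x\in\mathcal I$. The diagonal entries of $\Sigma_pW^2$ are at least $(1+64s)^{-2}$, and $u_0\le1$. Hence $u_2/u_1=\theta+O(\zeta)$ and $J_p=1+O(\zeta)$. Choose $\zeta$ small, and absorb the factor $d^2$ into the exponential. \hfill\qedsymbol

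\section{Examples}

\subsection{Example \ref{ex:mean}}\label{det:mean}

(a) Let $k=p_1-n+1$. In Lemma \ref{lem:loo}, $A_{\cS_1}=I_k$. The matrix $A_{\cS_2}$ has $k$ eigenvalues equal to $1$ and one equal to $\lambda=1+(\kappa-1)t$, where $t$ is the squared length of the projection of the new coordinate vector onto $\cL_{\cS_2}$. If $n=1$, then $t=1$. Otherwise, write rows $2,\ldots,n$ of $X_{\cS_2}$ as $(Z,w)$. Then $t=[1+w^\T(ZZ^\T)^{-1}w]^{-1}\to1$ in probability as $p_1\to\infty$.

For fixed $\lambda$, with $Q\sim\chi_k^2$ and $z\sim\mathcal N(0,1)$ independent,
$$
f(\diag(I_k,\lambda))-f(I_k)=\E\,\frac{\lambda z^2[(\lambda-2)Q-\lambda z^2]}{Q(Q+\lambda z^2)^2}.
$$
Now $Q/k\to1$ in probability, and each moment of $k/Q$ is bounded for large $k$. So $k^2$ times this expression converges to $\lambda(\lambda-2)$, uniformly for $\lambda\in[1,\kappa]$. Therefore
$$
k^2\,\E[V(\cS_2)-V(\cS_1)]\to n\kappa(\kappa-2)>0.
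$$

(b) Uniformly over matrices $A$ of order $m$ with spectrum in $[1,\kappa]$, we have $f(A)\sim\tr(A^2)/(\tr A)^2$ as $m\to\infty$. Indeed, $z^\T Az/m$ and $z^\T A^2z/m$ have variance $O(1/m)$, and $m$ times the integrand in \eqref{eq:f} is dominated by the uniformly integrable variable $\kappa m/\|z\|^2$. By interlacing, a compression of fixed codimension $n-1$ changes both traces by $O(1)$. Lemma \ref{lem:loo} thus gives
$$
\E[V(\cS)]\sim n\tr(\Sigma_\cS^2)/(\tr\Sigma_\cS)^2.
$$

Take $\Sigma_{\cS_1}=I$. If $\rho<2-2/\kappa$, give every added variable variance $\kappa$. Then
$$
\frac{\E[V(\cS_2)]}{\E[V(\cS_1)]}\to\frac{1+(\rho-1)\kappa^2}{[1+(\rho-1)\kappa]^2}>1.
$$
Otherwise $\kappa>3$ and $\rho>1+1/\kappa$, so for large $p_1$ more than $p_2/(\kappa+1)$ variables are added. Give $\lfloor p_2/(\kappa+1)\rfloor$ of them variance $\kappa$ and the others variance $1$. The ratio then converges to $K(\kappa)/\rho>1$.

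\subsection{Example \ref{ex:path}}\label{det:path}

In (b), the span of $(1,\ldots,1,0)^\T/\sqrt{p-1}$ and the last coordinate vector is invariant under $\Sigma_p$, which acts on it as $\left(\begin{smallmatrix}2&a\\a&1\end{smallmatrix}\right)$. The eigenvalues of $\Sigma_p$ are therefore $(3\pm\sqrt{1+4a^2})/2$, together with $1-1/(p-2)$ repeated $p-2$ times. For large $p$, the condition number is the ratio of the first two. This ratio equals $2+\sqrt3$ at $a^2=1/2$, so it is at most $\kappa$ when $a^2$ is slightly larger.

In both examples the spectrum stays in a fixed compact subset of $(0,\infty)$. Hence $s=O(1/\gamma)$ uniformly in $n$, and \eqref{eq:J} gives
$$
J_p=1+\frac2{\Sigma_{pp}}\Big(\frac{\tr\Sigma_p^2}{\tr\Sigma_p}-\frac{(\Sigma_p^2)_{pp}}{\Sigma_{pp}}\Big)+O(1/\gamma).
$$
The ratio of traces tends to $1$. The leading term thus tends to $2/\kappa-1<0$ in (a) and to $1-2a^2<0$ in (b). For a large fixed $\gamma$, the index $J_p$ is eventually negative and bounded away from zero. Theorem \ref{thm:sign}, applied after rescaling, gives $\prob(D_p<0)\to1$.

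\end{document}
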